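# A SHORT CONVERGENCE PROOF FOR AN ADAPTIVE NONMONOTONIC TRUST REGION METHOD WITH CURVILINEAR SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Sun showed that their adaptive nonmonotonic trust region method satisfies $\liminf\|g_k\|=0$ when the objective is twice continuously differentiable, the initial level set is bounded and the model Hessians are bounded. We give a shorter, self-contained proof under the same assumptions. It rests on one slope estimate, which holds for the objective and the model alike on a fixed initial piece of the search path. The same assumptions also yield an $O(\sigma^{-2})$ iteration bound for reaching $\|g_k\|<\sigma$, and $\sum\|g_k\|^2<\infty$. Their superlinear convergence theorem is reproved with explicit conditions on the acceptance threshold and the eigenvalue safeguard, which its original proof uses tacitly. An example shows that some such condition is needed.

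*Mathematics subject classification:* 65K05, 90C30.
*Key words:* Unconstrained optimization, Trust region method, Curvilinear search, Nonmonotone technique, Global convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable.

Zhou and Sun [10] solve (1.1) by minimizing a quadratic model along a curve inside a trust region, and backtracking along that curve if the trial point is rejected. The curve is the modified gradient path of Bulteau and Vial [1], preconditioned in the manner of Xu and Zhang [8]. The radius adapts a rule of Zhang, Zhang and Liao [9], and acceptance is nonmonotone in the sense of Grippo, Lampariello and Lucidi [7].

The main result of [10] is the global convergence theorem, Theorem 3.6. Its proof is by contradiction and needs four lemmas: convergence of the nonmonotone reference values, a lower bound on the radius, a Cauchy-type bound on the predicted reduction, and a lower bound on the search parameter. For the first and third, the reader is referred to [7] and to Zhu [11]. The fourth takes a second argument by contradiction, along a subsequence. We know of no other proof for this algorithm.

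Related methods have since received more direct analyses. Curtis, Lubberts and Robinson [4] observe that tying the radius to the gradient norm shortens trust region proofs. Cartis, Sampaio and Toint [3] obtain an $O(\sigma^{-2})$ bound for nonmonotone line searches. The work closest to ours is that of Donnini, Lapucci and Mansueto [6]. They prove convergence of nonmonotone curve searches by compactness, and find a uniform interval of acceptable parameters for quadratic curves. Their searches start from a fixed parameter and involve no subproblem or ratio test. Finally, Ding, Tran and Vicente [5, Lemma 3.4] handle a nonmonotone direct search by correcting the stored function values linearly in their age. Our counting argument is a form of that device.

The simplification offered here is to apply a uniform estimate of the kind in [6] to the model as well as to the objective. One computation then controls the subproblem, the ratio test and the backtracking. No Cauchy-type bound, limit of reference values or subsequence is needed, and the global convergence proof does not distinguish cases according to the eigenvalues of the model.

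Section 2 recalls the algorithm. Section 3 proves global convergence (Lemma 3.2 and Theorem 3.3) and then treats the local rate. Section 4 gives an example concerning the hypotheses of the local result, and Section 5 concludes.

## 2. The Adaptive Nonmonotonic Trust Region Algorithm

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. The model at $x_k$ is

$$q_k(\delta)=f_k+g_k^T\delta+\tfrac12\delta^TB_k\delta,$$

with $B_k$ symmetric. The Bunch–Parlett factorization [2] gives $P_kB_kP_k^T=L_kD_kL_k^T$, where $P_k$ is a permutation matrix, $D_k$ is block diagonal, and $L_k$ is unit lower triangular with entries bounded by an absolute constant. Put $S_k=P_k^TL_k^{-T}$ and $\widehat g_k=S_k^Tg_k$. Then, for a constant $\kappa$ depending only on $n$,

$$D_k=S_k^TB_kS_k,\qquad \|S_k\|\le\kappa,\qquad \|S_k^{-1}\|\le\kappa. \tag{2.1}$$

Let $d_k$ be the least eigenvalue of $D_k$, with unit eigenvector $u_k$. The preconditioned modified gradient path is

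$$\Gamma_k(\tau)=-\int_0^{\tau/(1-\tau)}e^{-tD_k}\widehat g_k\,dt,\qquad 0\le\tau<1. \tag{2.2}$$

If this has a limit $\Gamma_k(1)$ as $\tau\to1$, the path is continued for $\tau\ge1$ by $\Gamma_k(1)+(\tau-1)u_k$ when $d_k<0$, and by the constant $\Gamma_k(1)$ when $d_k\ge0$. Expanding in eigenvectors of $D_k$ gives formula (2.5) of [10]. In the original variables the step is $\delta_k(\tau)=S_k\Gamma_k(\tau)$, so that $g_k^T\delta_k'(0)=-\|\widehat g_k\|^2$.

In this notation, subproblem (2.6) of [10] reads

$$\min_\tau\ q_k(\delta_k(\tau))\quad\text{s.t.}\quad \|\Gamma_k(\tau)\|\le\Delta_k:=\frac{\|\widehat g_k\|}{\max\{\varepsilon,d_k\}}. \tag{2.3}$$

It has a solution with finite $\tau$, because the path is continuous and either tends to infinity or becomes constant.

Let $l(k)$ be an index maximizing $f_j$ over $\max\{0,k-M\}\le j\le k$. Our proofs use only

$$k-M\le l(k)\le k,\qquad f_{l(k)}\ge f_k. \tag{2.4}$$

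**Algorithm 2.1** (Zhou and Sun [10]).

*Step 0.* Choose $x_0$, $\eta>0$, $\gamma\in(0,\frac12)$, $\alpha\in(0,1)$, $\varepsilon>0$ and an integer $M\ge0$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise choose $B_k$, find a solution $\tau_k$ of (2.3), and put $s_k=\delta_k(\tau_k)$.

*Step 2.* Put $x_{k+1}=x_k+s_k$ if

$$r_k:=\frac{f_{l(k)}-f(x_k+s_k)}{f_{l(k)}-q_k(s_k)}\ge\eta.$$

*Step 3.* If $r_k<\eta$, put $x_{k+1}=x_k+\delta_k(\tau_k^*)$, where $\tau_k^*$ is the first of the numbers $\tau=\tau_k,\alpha\tau_k,\alpha^2\tau_k,\dots$ satisfying

$$f(x_k+\delta_k(\tau))\le f_{l(k)}-\gamma(1-e^{-\tau})\|\widehat g_k\|^2. \tag{2.5}$$

*Step 4.* Increase $k$ by one and return to Step 1.

**Remark 2.2.** 1) We take the stopping tolerance to be zero, since a positive tolerance only truncates the sequence.

2) If $B_k$ is positive definite, then $\delta_k(\tau)$ is the Newton step $-B_k^{-1}g_k$ for every $\tau\ge1$. In [10] this step is also labelled $\tau=\infty$. We allow any finite label, so that backtracking from it is meaningful.

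## 3. Convergence Analysis

We work under the hypotheses of [10].

**Assumption 3.1.** *The function $f$ is twice continuously differentiable on $R^n$, the set $L(x_0)=\{x: f(x)\le f_0\}$ is bounded, and the matrices $B_k$ are uniformly bounded.*

Let $f_{\min}$ be the minimum of $f$ on the compact set $L(x_0)$. By (2.1), the matrices $D_k$ are uniformly bounded and

$$\|g_k\|/\kappa\le\|\widehat g_k\|\le\kappa\|g_k\|. \tag{3.1}$$

**Lemma 3.2.** *Under Assumption 3.1 there is $\bar\tau\in(0,\frac12]$, independent of $k$, with the following property. If $x_k\in L(x_0)$ and $0\le\tau\le\bar\tau$, then $\tau$ is feasible for (2.3), and*

$$\frac{d}{d\tau}\varphi(\delta_k(\tau))\le-\tfrac12\|\widehat g_k\|^2\quad\text{for both }\varphi=q_k\text{ and }\varphi=f(x_k+\cdot\,). \tag{3.2}$$

*Proof.* Let $0\le\tau\le\frac12$. All constants implied by $O(\cdot)$ in this proof are independent of $k$ and $\tau$. Since the $D_k$ are bounded, (2.2) gives

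$$\Gamma_k'(\tau)=-(1-\tau)^{-2}e^{-\frac{\tau}{1-\tau}D_k}\,\widehat g_k=-\widehat g_k+O(\tau\|\widehat g_k\|).$$

Hence $\|\Gamma_k(\tau)\|=O(\tau\|\widehat g_k\|)=O(\tau)\Delta_k$.

As $x_k$ and $g_k$ are bounded, all the points $x_k+\delta_k(\tau)$ lie in one fixed ball, on which $\nabla^2f$ is bounded. The $B_k$ are bounded too. So, for either choice of $\varphi$, we have $\nabla\varphi(\delta_k(\tau))=g_k+O(\tau\|\widehat g_k\|)$. By the chain rule,

$$\frac{d}{d\tau}\varphi(\delta_k(\tau))=\big(S_k^T\nabla\varphi(\delta_k(\tau))\big)^T\Gamma_k'(\tau)=-(1+O(\tau))\|\widehat g_k\|^2.$$

Both claims follow by taking $\bar\tau$ small enough. $\square$

The next theorem contains Theorem 3.6 of [10].

**Theorem 3.3.** *Under Assumption 3.1, every search in Algorithm 2.1 terminates, the iterates stay in $L(x_0)$, and there is $c>0$ such that every iteration satisfies*

$$f_{k+1}\le f_{l(k)}-c\|g_k\|^2. \tag{3.3}$$

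*If $\|g_k\|\ge\sigma>0$ for $0\le k<N$, then*

$$N\le\frac{(M+1)(f_0-f_{\min})}{c\,\sigma^2}. \tag{3.4}$$

*In particular, either the algorithm stops at a stationary point or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $x_0,\dots,x_k\in L(x_0)$ and $g_k\ne0$. By Lemma 3.2, the interval $[0,\bar\tau]$ is feasible and the model decreases strictly on it. So the minimizer $\tau_k$ satisfies $\tau_k\ge\bar\tau$, and

$$f_{l(k)}-q_k(s_k)\ge f_k-q_k(\delta_k(\bar\tau))\ge\tfrac12\bar\tau\|\widehat g_k\|^2.$$

If $r_k\ge\eta$, it follows that $f_{l(k)}-f_{k+1}\ge\frac12\eta\bar\tau\|\widehat g_k\|^2$.

Now let $r_k<\eta$. Every $\tau\le\bar\tau$ satisfies (2.5), because (3.2) gives $f(x_k+\delta_k(\tau))\le f_k-\frac12\tau\|\widehat g_k\|^2$, while $\gamma(1-e^{-\tau})\le\frac12\tau$. The search starts at $\tau_k\ge\bar\tau$, so it ends with $\tau_k^*\ge\alpha\bar\tau$.

In both cases, by (3.1), inequality (3.3) holds with

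$$c=\kappa^{-2}\min\{\tfrac12\eta\bar\tau,\ \gamma(1-e^{-\alpha\bar\tau})\}.$$

Thus $x_{k+1}\in L(x_0)$, and the first assertion follows by induction.

For (3.4), put $v_k=f_k+kc\sigma^2/(M+1)$. Since $k+1-l(k)\le M+1$, inequality (3.3) gives $v_{k+1}\le v_{l(k)}$ for $k<N$. Each of $v_1,\dots,v_N$ is therefore at most an earlier term, so $v_N\le v_0=f_0$. As $f_N\ge f_{\min}$, this proves (3.4). Letting $N\to\infty$ shows that an infinite run has $\inf_k\|g_k\|=0$. None of its gradients vanishes, so $\liminf\|g_k\|=0$. $\square$

**Remark 3.4.** The only property of $\tau_k$ needed above is $q_k(s_k)\le q_k(\delta_k(\bar\tau))$. Remark 2.2 of [10] takes the Newton step whenever $d_k>0$, although that step can violate the constraint in (2.3) when $d_k<\varepsilon$. The Newton step minimizes $q_k$ globally, so Theorem 3.3 holds for this variant as well.

This completes the proof of global convergence. The remaining results concern Algorithm 2.1 as stated. First, a different correction term in $v_k$ strengthens the conclusion.

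**Corollary 3.5.** *Under Assumption 3.1, an infinite run of Algorithm 2.1 satisfies $\sum_k\|g_k\|^2<\infty$. In particular, $g_k\to0$.*

*Proof.* In an orthonormal eigenbasis of $D_k$ containing $u_k$, each coordinate of $\Gamma_k(\tau)$ has nondecreasing modulus. For $\tau<1$ this is clear from (2.2). Beyond $\tau=1$ only the $u_k$ coordinate can change, and in that case it starts from zero. Hence

$$\|\delta_k(\tau)\|\le\kappa\Delta_k\le\kappa^2\|g_k\|/\varepsilon,\qquad 0\le\tau\le\tau_k. \tag{3.5}$$

Since $\nabla f$ is Lipschitz on $L(x_0)$, we get $\|g_{k+1}\|=O(\|g_k\|)$. So there is a constant $A>0$ with $\sum_{j=k}^{k+M}\|g_j\|^2\le A\|g_k\|^2$ for all $k$. Put

$$w_k=f_k+\frac cA\sum_{0\le j<k+M}\|g_j\|^2.$$

By (3.3) and $l(k)+M\ge k$, we have $w_{k+1}\le w_{l(k)}$. Therefore $w_k\le w_0$ for all $k$, and $f_k\ge f_{\min}$ bounds the partial sums. $\square$

We turn to the local result, Theorem 3.7 of [10]. Its proof uses two conditions absent from its statement. It deduces $r_k>\eta$ from $r_k\to1$, which requires $\eta<1$. It also takes the safeguard $\varepsilon$ to be inactive for large $k$, which is condition (a) below. We prove the theorem under these conditions and give two alternatives to (a).

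**Theorem 3.6.** *Let Assumption 3.1 hold and let $\eta<1$. Let Algorithm 2.1 generate an infinite sequence $x_k\to x_*$, with $H=\nabla^2f(x_*)$ positive definite, $B_k$ positive definite for large $k$, and*

$$\|\nabla f(x_k+s_k)\|=o(\|s_k\|). \tag{3.6}$$

*Assume also one of the following:*

*(a) $d_k\ge\varepsilon$ for large $k$;*

*(b) $\varepsilon<\lambda_{\min}(H)/\kappa^2$;*

*(c) $\eta<\frac12$.*

*Then $x_{k+1}=x_k+s_k$ for large $k$, and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

*Proof.* Throughout, $k$ is large. By Theorem 3.3, $\nabla f(x_*)=0$, and by (3.5), $\|s_k\|=O(\|g_k\|)\to0$. Taylor's formula and (3.6) give

$$g_k=-Hs_k+o(\|s_k\|). \tag{3.7}$$

Hence $a_k:=-g_k^Ts_k=(1+o(1))s_k^THs_k>0$, and

$$f_k-f(x_k+s_k)=(\tfrac12+o(1))a_k,\qquad f_k-q_k(s_k)=a_k-\tfrac12s_k^TB_ks_k.$$

We claim that

$$f_k-f(x_k+s_k)\ge\eta\,(f_k-q_k(s_k)). \tag{3.8}$$

Under (c) this holds because $f_k-q_k(s_k)\le a_k$. Under (a) or (b) it suffices to show that $s_k$ is the Newton step, since then $f_k-q_k(s_k)=\frac12a_k$.

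If $d_k\ge\varepsilon$, then $\|D_k^{-1}\widehat g_k\|\le\Delta_k$, so the Newton step is feasible and equals $s_k$. If $d_k<\varepsilon$ and (b) holds, then (3.7) and (3.1) give

$$\|\Gamma_k(\tau_k)\|\le\kappa\|s_k\|\le(1+o(1))\frac{\kappa^2\|\widehat g_k\|}{\lambda_{\min}(H)}<\Delta_k,$$

so the constraint is inactive. On $[0,1)$ the model has derivative $-(1-\tau)^2\|\Gamma_k'(\tau)\|^2<0$. Thus $\tau_k\ge1$, and $s_k$ is again the Newton step. This proves (3.8).

Adding $f_{l(k)}-f_k\ge\eta(f_{l(k)}-f_k)$ to (3.8) yields $r_k\ge\eta$. So $x_{k+1}=x_k+s_k$, and (3.6) gives $\|g_{k+1}\|=o(\|g_k\|)$. Since $H$ is nonsingular, $\|g_k\|$ lies between two positive constant multiples of $\|x_k-x_*\|$, and the result follows. $\square$

Condition (c) covers the value $\eta=0.1$ used in the experiments of [10].

## 4. A Numerical Example

Theorem 3.6 becomes false if (a), (b) and (c) are all omitted. Take $n=1$ and

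$$f(x)=50x^2,\quad x_0=1,\quad B_k=90,\quad \varepsilon=100,\quad \eta=0.95,\quad \gamma=0.4,\quad \alpha=0.1,\quad M=1.$$

The large value of $\varepsilon$ is deliberate: by (b), any smaller value would rule out a counterexample for this $f$. Here $S_k=1$, $\Delta_k=|x_k|$ and

$$\delta_k(\tau)=-\tfrac{10}{9}\big(1-e^{-90\tau/(1-\tau)}\big)x_k.$$

The solution of (2.3) is $\tau_k=\ln10/(90+\ln10)\approx0.02495$, with $s_k=-x_k$. So (3.6) holds.

Put $F_k=f_{l(k)}/f_k$ and suppose that $1\le F_k\le1.7$, as is true for $k=0$. Then $r_k=F_k/(F_k+0.1)<0.95$, so a search takes place. Test (2.5) becomes

$$f(x_k+\delta_k(\tau))/f_k\le F_k-80(1-e^{-\tau}).$$

It fails at $\tau_k$, where $80(1-e^{-\tau_k})>1.9$. At $\alpha\tau_k$ the trial point is $\rho x_k$, with a constant $\rho\approx0.776$. The left side is then below $0.61$ and the right side is above $0.8$, so this point is accepted. Consequently $F_{k+1}=\rho^{-2}<1.7$. By induction $x_k=\rho^k$, and the convergence is only linear.

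## 5. Conclusions

The global convergence theorem of Zhou and Sun follows, under its original assumptions, from one slope estimate and a short count. The estimate looks only at a fixed initial piece of the path, on which both the objective and the model decrease at a rate of at least $\frac12\|\widehat g_k\|^2$. The argument also gives an iteration bound and square summability of the gradients. The superlinear theorem holds for $\eta<1$ under any one of conditions (a)–(c), but not for every choice of the parameters.
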